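# Approximation and Inapproximability in Overparameterized Constrained Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently wide network with one hidden layer can approximate any continuous function. Constrained normalizing flows (CNFs) make such networks invertible by restricting the signs of their weights. We ask what width can achieve under this restriction. We show that every regular target distribution belongs to exactly one of three explicit classes, according to the best total variation error at width $m$. (1) The error decays polynomially in $m$. (2) It lies between two negative powers of $\log m$. (3) It does not tend to zero. The second class first occurs in dimension three and is governed by Kakeya sets. In this class, any sequence of CNFs that converges in total variation has KL divergence tending to infinity. We also give planar distributions at distance nearly one from all CNFs, and prove that two stacked CNFs achieve a polynomial rate for every regular target.

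## 1 Introduction

Analyses of overparameterized networks in supervised learning rest on an approximation theorem: a wide network with one hidden layer can express the target, so it remains to explain why gradient descent finds it. Generative models often come with architectural constraints, and then the approximation theorem has to be examined again.

**Normalizing Flows.** An autoregressive flow is a map $f(x)=(f_1(x_1),f_2(x_{1:2}),\dots,f_d(x_{1:d}))$ with $f_i$ increasing in $x_i$. It is trained to send the data distribution to a base distribution. Shah, Deshpande and Goyal (2022) study two ways of building $f_i$ from one hidden layer. An *unconstrained* flow (UNF) applies a positive function to an ordinary network and integrates the result in $x_i$. A *constrained* flow (CNF) takes $f_i$ to be the network itself, with positive outer weights and positive weights on $x_i$.

They give a training guarantee for wide UNFs and identify obstacles to training wide CNFs near initialization. They leave the role of width in CNFs open. In their experiments on multivariate synthetic data, the UNFs have one hidden layer while the CNFs have two or three. This suggests a question that precedes training:

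> *Which distributions can a one-hidden-layer CNF approximate, and how wide must it be?*

The universality results for related flows use a conditioning network or several hidden layers (Huang et al., 2018; De Cao et al., 2019). Li (2020) states universality for one hidden layer, but our results show that this statement is false. Appendix G reviews the literature further.

### 1.1 Our Contributions

**Three regimes of width.** The answer depends only on the diagonal derivatives of the map that sends the target to a Gaussian. We define two convex cones of functions. The position of these derivatives relative to the cones determines whether error $\epsilon$ is reached at width $\mathrm{poly}(1/\epsilon)$, at width $\exp(\epsilon^{-\Theta(1)})$, or never. No regular target behaves in an intermediate way.

**Kakeya sets and the likelihood.** In the middle regime, a CNF succeeds by concentrating unwanted contributions of its neurons on a set of small probability. We build this set from Perron trees. A directional maximal inequality shows that exponential width is necessary, whatever the size of the weights. The likelihood penalizes every such construction, so a training procedure that keeps the population loss bounded cannot converge to these targets.

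**Simple hard targets.** The middle regime contains a three-dimensional distribution whose autoregressive conditionals are all Gaussian. A mixture of two planar Gaussians can be impossible to approximate.

In brief, we prove:

- an exact characterization of the regular targets that CNFs approximate, in total variation and in KL divergence, together with the three rates;
- that concentric rings in the plane are at distance nearly one from CNFs of all widths;
- that composing two CNFs gives a polynomial rate for all regular targets.

**Paper outline.** Section 2 fixes the setting. Section 3 treats a single CNF and Section 4 treats two. Section 5 gives examples and Section 6 concludes. Appendix A is a guide to the proofs.

## 2 Preliminaries

### 2.1 Problem of approximating distributions by CNFs

Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. An autoregressive map $f$ defines the density

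$$p_f(x)=\prod_{i=1}^d\gamma\big(f_i(x_{1:i})\big)\,\partial_if_i(x_{1:i}).$$

Its mass is less than one when $f$ is not onto, and we place the missing mass at an extra point. Thus $\mathrm{TV}(p,p_f)=\int(p-p_f)_+$ and $\mathrm{KL}(p\|p_f)=\int p\log(p/p_f)$, and Pinsker's inequality holds.

A *CNF of width $m$* is given by

$$f_i(x_{1:i})=\sum_{r=1}^m a_{i,r}\tanh(\langle w_{i,r},x_{1:i}\rangle+b_{i,r}),\qquad a_{i,r}>0,\quad w_{i,r,i}>0.$$

Let $\mathrm{TV}_m(p)$ and $\mathrm{KL}_m(p)$ be the infima of the two errors over these flows. Our lower bounds hold for the larger class of *generalized CNFs of width $m$*:

$$f_i(x_{1:i})=\mu_i(x_{1:i-1})+\sum_{r=1}^m\rho_{i,r}(\langle w_{i,r},x_{1:i}\rangle),\qquad w_{i,r,i}>0.$$

Here $\mu_i$ is any continuous function and each $\rho_{i,r}$ is any nondecreasing $C^1$ function. This class contains both CNF variants of Shah et al., block neural autoregressive flows with one hidden layer, and Li's triangular unit.

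### 2.2 Target class

When discussing coordinate $i$, we write $k=i-1$ and $z=x_{1:i}=(y,t)\in\mathbb R^k\times\mathbb R$. The Knothe–Rosenblatt map of $X\sim p$ and its *slopes* are

$$F_i(y,t)=\Phi^{-1}\big(\Pr[X_i\le t\mid X_{1:i-1}=y]\big),\qquad h_i=\partial_tF_i .$$

We call $p$ *admissible* if all $F_i$ and $h_i$ are continuous and $h_i>0$. Then $p=p_F$. We call $p$ *regular* if, in addition, each $h_i$ lies between two positive constants and both $h_i$ and $F_i(\cdot,0)$ are Lipschitz.

## 3 Constrained Normalizing Flow

We first describe the restriction that positivity places on slopes, and then state the main results.

### 3.1 Slopes of a CNF

The slope of a generalized CNF has the form $\partial_tf_i=\sum_r\nu_r(t-\langle v_r,y\rangle)$ with continuous $\nu_r\ge0$. Hence, for bounded $\psi$ with compact support,

$$\int\psi\,\partial_tf_i\,dz=\sum_{r=1}^m\int\nu_r(\beta)\Big[\int\psi(y,\langle v_r,y\rangle+\beta)\,dy\Big]d\beta. \tag{3.1}$$

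So the slope is a positive mixture of hyperplanes. A neuron that raises it at one point raises it along a whole hyperplane, and no other neuron can cancel this. UNFs have no such restriction.

A *nonnegative ridge function* is a function $z\mapsto\nu(\langle w,z\rangle)$ with $\nu\ge0$ continuous. We define two cones, taking closures under uniform convergence on compact subsets of $\mathbb R^i$:

- $\mathcal R_i$ is the closure of the finite sums of nonnegative ridge functions.
- $\mathcal S_i$ is the closure of the functions $g(y)+H(y,t)$ with $g\ge0$ continuous and $H\in\mathcal R_i$.

An admissible target is of **type I** if $h_i\in\mathcal R_i$ for all $i$. It is of **type II** if it is not of type I but $h_i\in\mathcal S_i$ for all $i$. Otherwise it is of **type III**. In dimension one every admissible target is of type I. Since $\mathcal S_2=\mathcal R_2$, type II requires $d\ge3$.

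### 3.2 Theoretical analysis of CNF

**Theorem 3.1.** *Let $p$ be regular. There are $c,C>0$, depending on $p$, and $a>0$, depending only on $d$, such that the following bounds hold for all sufficiently large $m$.*

| Type | Total variation | KL divergence |
|---|---|---|
| I | $\mathrm{TV}_m\le Cm^{-a}$ | $\mathrm{KL}_m\le Cm^{-a}$ |
| II | $c/\log m\le \mathrm{TV}_m\le C/(\log m)^{a}$ | $\mathrm{KL}_m\ge c$ |
| III | $\mathrm{TV}_m\ge c$ | $\mathrm{KL}_m\ge c$ |

The lower bounds follow from Pinsker's inequality and the next theorem.

**Theorem 3.2.** *Let $p$ be admissible and not of type I. There is $c>0$ such that every generalized CNF $f$, of any width $m$, satisfies:*

*(a) $\mathrm{TV}(p,p_f)\cdot\big(1+\mathrm{KL}(p\|p_f)\big)\ge c$;*

*(b) $\mathrm{TV}(p,p_f)\ge c/\log(2m)$;*

*(c) $\mathrm{TV}(p,p_f)\ge c$, if $p$ is of type III.*

The upper bound for type II rests on a statement about networks with no cancellation at all. A *bump sum of size $N$* is a function $\sum_{r=1}^Nc_r\operatorname{sech}^2(\langle w_r,\cdot\rangle+b_r)$ with all $c_r>0$.

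**Theorem 3.3.** *Let $L\ge2$, and let $g:[0,1]^k\to[0,L]$ be $L$-Lipschitz. There is a bump sum of size at most $\exp(L^{C_k})$ that is within $1/L$ of $g$ outside a set of measure at most $1/L$.*

For $k\ge2$ the exceptional set cannot be removed, as (5.1) below shows.

**Proof Outline.** If $h_i$ lies outside a cone, some test function has nonnegative integral on every hyperplane but pairs negatively with $h_i$. By (3.1), this rules out uniform approximation. However, total variation leaves $f_i(y,\cdot)$ uncontrolled for $y$ in a small set $E$. The main task is to determine how much a CNF can gain from $E$.

Within a bounded range of $t$, a steep hyperplane lies above a thin slab in $y$-space. When $k\ge2$, a slab can be replaced by many thinner ones that cover one part of it evenly and overlap heavily elsewhere. Putting the overlap into $E$ effectively cuts the slab. Repeated cuts produce any nonnegative function of $y$, which explains $\mathcal S_i$.

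Two maximal inequalities limit this mechanism. The Hardy–Littlewood inequality shows that it cannot create new dependence on $t$, which gives (c). Katz's inequality shows that $m$ directions can exploit $E$ only on a set of measure $O(|E|\log m)$, which gives (b). Finally, $f_i$ must be very large on $E$, which gives (a).

## 4 Stacked Constrained Normalizing Flows

The obstruction disappears after one composition, even without permuting the coordinates.

**Theorem 4.1.** *Let $p$ be regular. For all sufficiently large $m$, there are CNFs $f^{(1)},f^{(2)}$ of width $m$ with $\mathrm{TV}(p,p_{f^{(2)}\circ f^{(1)}})\le Cm^{-a}$. Here $C$ depends on $p$, and $a>0$ depends only on $d$.*

## 5 Examples

Nondegenerate Gaussians and admissible product distributions are of type I, since each $h_i$ depends only on $t$.

**One bump gives both other types.** Every line has a chord in the disc of radius $4$ at least four times as long as its chord in the concentric unit disc. Therefore

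$$\int_{|z|\le1}H\le\frac14\int_{|z|\le4}H\qquad\text{for all }H\in\mathcal R_2. \tag{5.1}$$

For $g(z)=1+10e^{-|z|^2}$, the left side exceeds $7\pi$ and the right side is below $6.5\pi$. So $g\notin\mathcal R_2$. The planar target with $F_1(x_1)=x_1$ and $F_2(y,t)=\int_0^tg(y,s)\,ds$ is thus regular and of type III.

Now take independent standard Gaussians $X_1,X_2,Z$, and set

$$X_3=Z/g(X_1,X_2).$$

This target is regular, with $h_3(y,t)=g(y)\in\mathcal S_3$. Restricting to $t=0$ shows that $h_3\notin\mathcal R_3$, so it is of type II. An affine autoregressive map represents it exactly, whereas a CNF needs width $e^{\Omega(1/\epsilon)}$ to reach error $\epsilon$.

**Proposition 5.1** (Mixture of Gaussians). *For all sufficiently small $\sigma$, the equal mixture of $\mathcal N(\pm(1,1),\sigma^2I)$ is of type III.*

*Proof.* The mixture is admissible, and

$$\Phi(F_2(y,t))=\frac{\Phi((t-1)/\sigma)+e^{-2y/\sigma^2}\Phi((t+1)/\sigma)}{1+e^{-2y/\sigma^2}}.$$

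Since $-2\log\Phi(s)\sim s^2$ as $s\to-\infty$, we get $\sigma F_2\to-\min(1-t,2\sqrt y)$ as $\sigma\to0$, locally uniformly on $\{y>0,\ |t|<1\}$. The limit has slope $0$ below the curve $t=1-2\sqrt y$ and slope $1$ above it.

Consider the right triangle with vertices $(0.01,0.7)$, $(0.01,-0.9)$ and $(0.81,-0.9)$. Its legs have a neighborhood $N$, made of two thin rectangles, in the region of slope $0$. Its interior contains a small square $Q$ around $(0.25,0.1)$ in the region of slope $1$. Every line meeting $Q$ meets a leg, so its intersection with $N$ has length bounded below. Hence $\int_QH\le C\int_NH$ for all $H\in\mathcal R_2$. But $\sigma\int_Qh_2\to|Q|$ and $\sigma\int_Nh_2\to0$. ∎

The error can also be almost as large as possible.

**Theorem 5.2** (Concentric rings). *For every $\epsilon>0$, there is a finite union of concentric rings in the unit disc whose uniform density $p$ satisfies $\mathrm{TV}(p,p_f)\ge1-\epsilon$ for all generalized CNFs $f$. This remains true if $f$ is preceded by any invertible affine map.*

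## 6 Conclusions and Limitations

Beyond dimension one, the CNFs of Shah et al. face an obstruction that is independent of training. For some targets no width suffices. For others exponential width suffices, but only with weights of very poor likelihood.

Three limitations remain. (1) For type II we determine the rate only up to the exponent of $\log m$. (2) The dimension is fixed, and our upper-bound exponents deteriorate as it grows. (3) The upper bounds are existence results with freely chosen positive weights. They do not show that gradient descent finds those weights.

---

# Supplementary Material

## A Outline

Appendix C proves Theorem 3.2. Appendix D proves Theorem 3.3 and the upper bounds of Theorem 3.1. Appendices E and F prove Theorems 4.1 and 5.2. Appendix G discusses related work, and Appendix H collects the known facts that we use.

## B Notations

We write $|E|$ for Lebesgue measure and $\mathcal M$ for the centered Hardy–Littlewood maximal operator. Positive constants $c,C$ may change between lines. They may depend on the target, but never on the flow, its width or $\epsilon$. The symbol $\mathrm{poly}$ denotes a quantity at most $C\epsilon^{-C_d}$, where $C_d$ depends only on $d$.

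## C Inapproximability

We construct one test function and then derive the three parts of Theorem 3.2 from it. Fix $i$ with $h_i\notin\mathcal R_i$, or with $h_i\notin\mathcal S_i$ for part (c). Then $k\ge1$. Write $\mathrm{TV}$ and $\mathrm{KL}$ for the errors of the given flow, and drop the index from $f_i,F_i,h_i$.

**Lemma C.1** (Certificate). *There is $\varphi\in C_c^\infty(\mathbb R^i)$ with $\int\varphi h<0$ and*

$$\int\varphi(y,\ell(y))\,dy\ge0\quad\text{for every affine }\ell. \tag{C.1}$$

*If $h\notin\mathcal S_i$, we may also require*

$$\int\varphi(y,t)\,dt\ge0\quad\text{for every }y. \tag{C.2}$$

*Proof.* By the Hahn–Banach theorem in $C(\mathbb R^i)$, some compactly supported signed measure is nonnegative on the cone and negative on $h$. The cone is translation invariant, so a sufficiently fine mollification $\varphi$ has the same properties. Testing against $\nu(t-\ell(y))$, with $\nu$ concentrating at $0$, gives (C.1). Testing against nonnegative functions of $y$ gives (C.2). ∎

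Let $B$ and $\Omega$ be the closed balls of radii $M$ and $2M$ about $0$ in $\mathbb R^k$, with $M$ so large that $\operatorname{supp}\varphi\subset B\times[-M,M]$. Put

$$D=\Omega\times[-2M,2M],\qquad A=\|\varphi\|_\infty,\qquad 3\kappa=-\int\varphi h.$$

Choose $\delta>0$ with $\delta\int_Dh\le\kappa$. Then choose $\alpha\in(0,1]$ with $\alpha(\int|\partial_t\varphi|+2\delta|\Omega|)\le\kappa$. All these quantities depend only on the target. Define

$$E=\Big\{y\in\Omega:\ \max_{|t|\le2M}|f(y,t)-F(y,t)|>\alpha\Big\}.$$

**Lemma C.2** (Size of the exceptional set). $|E|\le C\,\mathrm{TV}$.

*Proof.* Let $p_j$ and $q_j$ be the $j$th factors of the target and model densities, and let $p_{\le j}$ and $q_{\le j}$ be the products of the first $j$ factors. Each $q_j$ has mass at most one in its last variable. Hence

$$\int(q_{\le j}-p_{\le j})_+\le\int(p_{\le j}-q_{\le j})_+\le\mathrm{TV}.$$

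Put $e(y)=\int(p_i-q_i)_+\,dt$. The identity

$$p_{\le k}(p_i-q_i)=(p_{\le i}-q_{\le i})+(q_{\le k}-p_{\le k})q_i$$

gives $\int p_{\le k}\,e\le2\,\mathrm{TV}$.

The $q_i$-masses of $(-\infty,t]$ and $(t,\infty)$ are at most $\Phi(f)$ and $1-\Phi(f)$. Thus $|\Phi(f)-\Phi(F)|\le e(y)$. As $F$ is bounded on $D$, we have $e\ge c$ on $E$. Finally, $p_{\le k}\ge c$ on $\Omega$. ∎

For a measurable set $U\subset\mathbb R^k$, define

$$\psi(y,t)=\mathbf 1_{\Omega\setminus E}(y)\Big[\varphi(y,t)+\big(\delta+A\mathbf 1_U(y)\big)\mathbf 1_{|t|\le2M}\Big].$$

Integration by parts in $t$ gives $\int\psi(\partial_tf-h)\le\kappa+2A|U|$. Also $\int\psi h\le-2\kappa+C(|E|+|U|)$. Therefore

$$\int\psi\,\partial_tf\le-\kappa+C(|E|+|U|). \tag{C.3}$$

### C.1 Proof of Theorem 3.2(a)

By (3.1) and (C.1), $\int\varphi\,\partial_tf\ge0$. By (C.3) with $U=\emptyset$, the part of this integral with $y\notin E$ is at most $-\kappa+C|E|$. Integrating the other part by parts, we get

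$$\kappa\le C|E|+C|E|^{1/2}\|f\|_{L^2(D)}.$$

Let $q$ be the model density. Jensen's inequality and a change of variables give

$$\tfrac14\mathbb E_p f^2\le\mathrm{KL}+\log\int q\,e^{f^2/4}\le\mathrm{KL}+\log\sqrt2 .$$

Since $p_{\le i}\ge c$ on $D$, it follows that $\|f\|_{L^2(D)}^2\le C(1+\mathrm{KL})$. Hence $|E|(1+\mathrm{KL})\ge c$, and Lemma C.2 finishes the proof. ∎

### C.2 Reduction to single hyperplanes

For affine $\ell$, put

$$\Psi(\ell)=\int\psi(y,\ell(y))\,dy,$$

$$S_\ell=\{y\in\Omega:|\ell(y)|\le2M\},\qquad S'_\ell=\{y\in B:|\ell(y)|\le M\}.$$

By (3.1) and (C.3),

$$\Psi(\langle v_r,\cdot\rangle+\beta)\ge0\ \text{ for all }r,\beta\quad\Longrightarrow\quad|E|+|U|\ge c. \tag{C.4}$$

Our aim is to meet this hypothesis with a small set $U$.

Let $\tau=\delta/(2A+2\delta)$, and call $S\subset\Omega$ *light* if $|S\cap E|\le\tau|S|$. For a light set $S\subset S_\ell$,

$$\int_S\psi(y,\ell(y))\,dy\ge\int_S\varphi(y,\ell(y))\,dy+\frac\delta2|S|. \tag{C.5}$$

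Moreover, $\psi(y,\ell(y))\ge0$ whenever $y\in U$ or $y\notin S'_\ell$. Together with (C.1), these observations give

$$\Psi(\ell)\ge0\quad\text{if }S_\ell\text{ is light or }S'_\ell\subset U. \tag{C.6}$$

### C.3 Proof of Theorem 3.2(c)

Take $U=\{\mathcal M\mathbf 1_E>c_k\tau\}$, with $c_k$ so small that $U$ contains every cube in $\Omega$, of any orientation, that is not light. By Fact H.1, $|U|\le C|E|$.

Choose $V\ge1$ so that cubes of side $4M/V$ have diameter at most $\min(M,\delta/(2\operatorname{Lip}\varphi))$. Let $\omega$ be the volume of a ball of radius $M/V$. We may assume $|E|\le\tau\omega$, since otherwise Lemma C.2 gives the claim. Consider any affine $\ell$, with gradient $v$.

*Case $|v|\le V$.* If $S'_\ell$ is nonempty, then $S_\ell$ contains a ball of radius $M/V$ and is therefore light. So $\Psi(\ell)\ge0$ by (C.6).

*Case $|v|>V$.* Tile the slab $\{|\ell|\le2M\}$ by cubes $Q$ of side $4M/|v|$ with one axis parallel to $v$. A cube missing $B$ contributes a nonnegative amount to $\Psi(\ell)$. A cube meeting $B$ lies in $\Omega$. If it is not light, it lies in $U$ and again contributes a nonnegative amount.

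For a light cube with center $y_Q$, (C.2) gives

$$\int_Q\varphi(y,\ell(y))\,dy\ge\frac{|Q|}{4M}\int\varphi(y_Q,t)\,dt-\frac\delta2|Q|\ge-\frac\delta2|Q|.$$

By (C.5), its contribution is nonnegative too.

Thus (C.4) gives $|E|\ge c$, and Lemma C.2 applies. ∎

### C.4 Proof of Theorem 3.2(b)

If $k=1$, the target is of type III and part (c) applies. Assume $k\ge2$. Put $g=\mathcal M\mathbf 1_E$ and $n_r=v_r/|v_r|$, taking any unit vector if $v_r=0$.

Suppose that $\ell$ has gradient $v_r$, that $S_\ell$ is not light, and that $y\in S'_\ell$. Put $s=M/\max(1,|v_r|)$ and

$$T=\{u:\ |\langle u,n_r\rangle|\le s,\ |u_\perp|\le M\},$$

where $u_\perp$ is the projection onto $n_r^\perp$. Then $y+\frac12T\subset S_\ell\subset y+3T$. Hence

$$|E\cap(y+3T)|\ge c\,sM^{k-1}.$$

Let $\Delta$ be the disc of radius $4M$ about $0$ in $n_r^\perp$. Each point of $y+3T$ is within $4s$ of $y+u'$ for all $u'$ in some subdisc of $\Delta$ of radius $s$. Averaging $\mathbf 1_E$ over balls of radius $4s$ and using Fubini's theorem, we find that the mean of $g$ on $y+\Delta$ is at least $c$.

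In polar coordinates, this mean is at most $k-1$ times the expected mean of $g$ on a uniformly random diameter of $y+\Delta$. Since $0\le g\le1$, there is a constant $c_1>0$ such that the mean on a random diameter exceeds $c_1$ with probability at least $c_1$.

Let $P$ be a uniformly random two-dimensional subspace of $\mathbb R^k$. Almost surely $P\cap n_r^\perp$ is a line, and by rotation invariance this line is uniform in $n_r^\perp$. Let $U_P$ be the set where the maximal function of $g$ along the $m$ directions $P\cap n_1^\perp,\dots,P\cap n_m^\perp$ exceeds $c_1$. Applying Fact H.2 on each translate of $P$, and then Fact H.1, gives

$$|U_P|\le C\log(2m)\|g\|_2^2\le C\log(2m)|E|.$$

Take $U=\{y:\Pr_P[y\in U_P]\ge c_1\}$. Then $|U|\le C\log(2m)|E|$ by Markov's inequality. We have shown that $S'_\ell\subset U$ whenever $\ell$ has gradient $v_r$ and $S_\ell$ is not light. Now (C.6) and (C.4) give $|E|\ge c/\log(2m)$, and Lemma C.2 applies. ∎

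## D Approximation

We first prove Theorem 3.3 by cutting slabs. We then approximate the target's slopes by bump sums and turn these into flows.

### D.1 Cutting slabs

Let $K\ge2$ be an integer and $n=K^4$. For $u\in[-1,1]$ and $e\in\{0,1\}^n$, define

$$\lambda_j(u)=1-\frac{j(1-u)}n,\qquad X_e(u)=\sum_{j=1}^ne_j2^{-j}\lambda_j(u),$$

$$P_u(s)=\sum_e\mathbf 1\big[0\le s-X_e(u)<2^{-n}\big].$$

Each $X_e$ is affine in $u$. The function $P_u$ has integral one and is supported in $[-1,1]$. This is a Perron tree written in binary digits.

**Lemma D.1** (The two sides of the tree). *If $u\ge1/K$, then $P_u\le2K$. If $u\le-1/K$, then $|\operatorname{supp}P_u|\le5/n$.*

*Proof.* For $u>0$, the $\lambda_j$ are nonincreasing in $j$ and at least $u$. If $e$ and $e'$ first differ at $j$, then

$$|X_e-X_{e'}|\ge\lambda_j\Big(2^{-j}-\sum_{l=j+1}^n2^{-l}\Big)\ge u2^{-n}.$$

Hence $P_u\le1+1/u$, which gives the first claim.

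For $u\le-1/K$, put $j=\lfloor n/(1-u)\rfloor\le n-n/(K+1)$. For $l>j$ we have $|\lambda_l|\le2(l-j)/n$. Once the first $j$ digits are fixed, $X_e$ therefore ranges in an interval of length at most $4\cdot2^{-j}/n$. The support has measure at most $4/n+2^{j-n}\le5/n$. ∎

Write $y=(y_1,y')\in\mathbb R\times[0,1]^{k-1}$. A *slab* is a set $\{y_1-\ell(y')\in J\}$, where $\ell$ is affine and $J$ is an interval. Its *thickness* is $|J|$. A *slab sum* is a positive combination $\sum_jc_j\mathbf 1_{S_j}$ of slab indicators. Its thickness is $\sum_j|J_j|$ and its *mass* is $\sum_jc_j|J_j|$.

**Lemma D.2** (One cut). *Let $G$ be a slab sum with thickness $W$ and mass at most one. Let $u=\pm(y_j-b)$ with $j\ge2$ and $b\in[0,1]$. There is a slab sum $G'$ with the same mass, thickness $K^3W$, and $n2^n$ times as many terms, together with a set $E$, such that*

$$|E|\le\frac{5W}K,\qquad\int_{E^c}|G'-\mathbf 1_{u>0}G|\le\frac8K.$$

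*Proof.* Take independent $\xi_1,\dots,\xi_n$, uniform on $[0,K]$, and put

$$T_u(s)=\frac Kn\sum_{l=1}^nP_u(s-\xi_l).$$

Its expectation $\mathbf 1_{[0,K]}*P_u$ is within $2$ of $\mathbf 1_{[0,K]}$ in $L^1$. For $u\ge1/K$, Lemma D.1 gives

$$\int\operatorname{Var}T_u(s)\,ds\le\frac{K^2}n\int P_u^2\le\frac2K.$$

Since $T_u$ is supported in $[-1,K+1]$, Cauchy–Schwarz yields $\mathbb E\|T_u-\mathbf 1_{[0,K]}\|_1\le4$. Fix the shifts so that

$$\int_{1/K}^1\|T_u-\mathbf 1_{[0,K]}\|_1\,du\le4.$$

Because $\int T_u=K$, the range $|u|<1/K$ adds at most $4$ to the $L^1$ distance from $\mathbf 1_{u>0}\mathbf 1_{[0,K]}$. For $u\le-1/K$, we put the support of $T_u$, of measure at most $5$, into the exceptional set.

So a slab of thickness $K$ can be cut with error at most $8$ and exceptional measure at most $5$. The result has mass $K$ and thickness $K^4$. Apply this to each slab of $G$, with $s=K(y_1-\ell(y')-\inf J)/|J|$, and add the bounds. ∎

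**Proof of Theorem 3.3.** First consider the indicator of a box in $[0,1]^k$. Start with the slab given by its first coordinate, and cut along the other $2(k-1)$ faces. In the $j$th cut use the parameter $K_j=K^{4^{j-1}}$.

The thickness before that cut is at most $\prod_{l<j}K_l^3=K_j/K$, so the cut adds exceptional measure at most $5/K$. We obtain a sum of $\exp(K^{O_k(1)})$ slabs that is within $16k/K$ of the box's indicator in $L^1$, outside a set of measure at most $10k/K$. All coefficients and individual thicknesses are at most one.

Approximate $g$ uniformly within $1/(3L)$ by a nonnegative step function on $L^{O_k(1)}$ boxes. Apply the construction to each box with a sufficiently large $K=L^{O_k(1)}$. The resulting slab sum is within $1/(9L^2)$ of the step function in $L^1$, outside a set of measure at most $1/(3L)$.

By Fact H.3(b), we can replace this slab sum by a bump sum of size $\exp(L^{O_k(1)})$ at a further $L^1$ cost of $1/(9L^2)$. Markov's inequality, applied to each of the two $L^1$ errors, completes the proof. ∎

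### D.2 From slopes to flows

Let $p$ be regular, let $1/\epsilon$ be a large integer, and put $R=1/\epsilon$ and $\zeta=\epsilon^3$.

Regularity implies that the density of each $X_{1:i}$ is bounded. It also gives $|F_i(y,t)|\ge c|t|-C(1+|y|)$. By induction on $i$, $|X|\le C(1+|F(X)|)$, so $X$ has sub-Gaussian tails.

**Lemma D.3** (Discretizing the cones). *Suppose $h_i\in\mathcal S_i$. There are a function $g(y)\ge0$ and a bump sum $H$ with $|g+H-h_i|\le C\zeta$ on $[-R,R]^i$. On this cube, $g$ is bounded by $C$ and is $C/\zeta$-Lipschitz. The size of $H$ and the sum of its coefficients are $\mathrm{poly}$. If $h_i\in\mathcal R_i$, we may take $g=0$.*

*Proof.* Put $R'=\sqrt d\,R+1$. By the definition of the cones, there is a function $g_0(y)+H_0(z)$ within $\zeta$ of $h_i$ on $\{|z|\le2R'\}$, where

$$H_0(z)=\sum_j\nu_j(\langle\theta_j,z\rangle),\qquad|\theta_j|=1,\quad g_0,\nu_j\ge0.$$

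Both $g_0$ and $H_0$ are nonnegative, so both are at most $C$ on this ball.

Convolve with a smooth radial mollifier $\chi$ of radius $\zeta$. This changes $h_i$ by at most $C\zeta$, and $g=g_0*\chi$ has the stated bounds. Let $\chi_1$ be the one-dimensional marginal of $\chi$. On the cube,

$$H_0*\chi(z)=\sum_j\int_{-R'}^{R'}\chi_1(\langle\theta_j,z\rangle-\beta)\,\nu_j(\beta)\,d\beta.$$

Each hyperplane with $|\beta|\le R'$ meets the ball in $(i-1)$-dimensional volume at least $c$. So the total weight in this formula is at most $C\int_{|z|\le2R'}H_0\le\mathrm{poly}$.

The function $\chi_1$ is $C\zeta^{-2}$-Lipschitz. We can therefore round $(\theta_j,\beta)$ to a net of $\mathrm{poly}$ points, and replace $\chi_1$ by a bump sum using Fact H.3(a), at total uniform cost $\zeta$. ∎

**Lemma D.4** (Realizing the slopes). *For each $i$, let $H_i$ be a bump sum of size at most $N$ with $|H_i-h_i|\le C\zeta$ on $Y_i\times[-R,R]$. Suppose that $Y_i$ contains all of $[-R,R]^{i-1}$ except a set of measure at most $\epsilon$. Then $\mathrm{TV}_m\le C\epsilon$ for $m\ge2N+\mathrm{poly}$. If the exceptional sets are empty and $\sup H_i\le\mathrm{poly}$, then also $\mathrm{KL}_m\le C\epsilon$.*

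*Proof.* Add to $H_i$ the constant $\zeta$, which is a bump with $w=0$. By Fact H.3(c), choose a signed tanh network $\mu_i$ within $\zeta$ of $F_i(\cdot,0)$ on the cube, with size and supremum norm $\mathrm{poly}$. Put

$$f_i(y,t)=\mu_i(y)+\int_0^tH_i(y,s)\,ds. \tag{D.1}$$

Let $\mathcal G$ be the set of $x\in[-R,R]^d$ with $x_{1:i-1}\in Y_i$ for all $i$. On $\mathcal G$ we have $|F_i|\le CR$, $|f_i-F_i|\le CR\zeta$ and $|\partial_tf_i-h_i|\le C\zeta$. Consequently

$$|\log p-\log p_f|\le CR^2\zeta=C\epsilon\quad\text{on }\mathcal G. \tag{D.2}$$

As $p(\mathcal G^c)\le C\epsilon$, this bounds the total variation. Under the additional assumptions, $\mathcal G$ is the whole cube and $\log(p/p_f)\le\mathrm{poly}\cdot(1+|x|^2)$ everywhere. The sub-Gaussian tails then give the KL bound.

It remains to express (D.1) as a limit of CNFs. Since $\operatorname{sech}^2$ is even, we may assume that each bump has weight $w_t\ge0$ on $t$. Perturb the zero weights to small positive ones. Each bump then integrates to

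$$\frac{c_r}{w_t}\big[\tanh(\langle w,(y,t)\rangle+b)-\tanh(\langle w,(y,0)\rangle+b)\big].$$

The first term is a CNF neuron. Since $\tanh$ is odd, every term depending only on $y$, including those of $\mu_i$, can be written with a positive outer weight. Give each such term a small positive weight on $t$. The result is a CNF of width $2N+\mathrm{poly}$.

As each of these two successive perturbations tends to zero, the densities converge pointwise. During each limit, $\partial_tf_i\ge\zeta\operatorname{sech}^2t$ and $|f_i|\le C'(1+|t|)$, with $C'$ independent of that perturbation. Dominated convergence for total variation, and the reverse Fatou lemma for KL, preserve the bounds. ∎

**Proof of the upper bounds in Theorem 3.1.** For type I, Lemmas D.3 and D.4 give $\mathrm{KL}_m,\mathrm{TV}_m\le C\epsilon$ at width $\mathrm{poly}$.

For type II, rescale the function $g$ of Lemma D.3 to the unit cube and apply Theorem 3.3 with $L=\mathrm{poly}$. This gives a bump sum in $y$, of size $\exp(\mathrm{poly})$, that is within $\zeta$ of $g$ outside a subset of $[-R,R]^k$ of measure at most $\epsilon$. Add it to $H$. Lemma D.4 gives $\mathrm{TV}_m\le C\epsilon$ at width $\exp(\mathrm{poly})$. Solving for $\epsilon$ yields the stated rates. ∎

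## E Stacking

**Proof of Theorem 4.1.** Keep $R$ and $\zeta$ as above. For $x\in[-R,R)^d$, the integer

$$n_i=\sum_{j<i}(2R/\zeta)^{j-1}\big\lfloor(x_j+R)/\zeta\big\rfloor$$

indexes the cell of side $\zeta$ containing $x_{1:i-1}$. Let $y_n$ be the center of cell $n$.

Define the first map by $u_i=x_i+4Rn_i$. The value $u_i$ determines both $n_i$ and $x_i$. Thus $n_{i+1}$ is a step function of $u_i$ with $\mathrm{poly}$ jumps, all in $\zeta\mathbb Z$.

Choose $\Gamma_i$ with $\Gamma_i'(4Rn+t)=h_i(y_n,t)$ for $|t|\le R$. Extend $\Gamma_i'$ linearly between these intervals and constantly beyond them. Then $\Gamma_i'$ is positive, bounded by $C$ and $C$-Lipschitz. We have

$$F_i(y_{n_i},x_i)=\Gamma_i(u_i)+\big[F_i(y_{n_i},0)-\Gamma_i(4Rn_i)\big].$$

The bracket is a step function of $u_{i-1}$, or a constant when $i=1$. Take the right side as the second map. The composition has values within $CR\zeta$ of $F_i$ and diagonal derivatives within $C\zeta$ of $h_i$.

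Let $\mathcal G$ consist of the points of the cube whose coordinates are all at least $\omega$ from $\zeta\mathbb Z$. Choose $\omega=1/\mathrm{poly}$ so that $p(\mathcal G^c)\le C\epsilon$. On $\mathcal G$, the $u_i$ are also at least $\omega$ from $\zeta\mathbb Z$.

In both maps, replace each jump by a steep tanh, and replace the derivatives $1$ and $\Gamma_i'$ by bump sums using Fact H.3(a). With $\mathrm{poly}$ terms, the errors in values and diagonal derivatives are at most $\min(\omega/2,\zeta)$ at all relevant inputs that stay $\omega/2$ from the jumps. Hence (D.2) holds for the composition.

Both maps now have the form (D.1). The limiting argument of Lemma D.4 turns them into CNFs of width $\mathrm{poly}$ with total variation error at most $C\epsilon$. ∎

## F Concentric Rings

**Proof of Theorem 5.2.** Fix an integer $L\ge\max(2,55/\epsilon)$ and put $\eta=L^{-5}$. For a large integer $K$, let

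$$W=\{z\in\mathbb R^2:\ K|z|^2\bmod1\in[0,\eta]\}.$$

The part of $W$ in the unit disc has area $\pi\eta$. Let $p$ be uniform on it.

*Step 1: long segments mostly miss $W$.* Along a line, $|z|^2=s^2+\text{const}$ in a suitable arclength coordinate $s$. For $j\ne0$, the Fresnel bound $|\int_Ie^{2\pi\mathrm{i}jKs^2}ds|\le C(|j|K)^{-1/2}$ holds on every interval $I$. Majorize the periodic indicator of $[0,\eta]$ by a trigonometric polynomial of mean at most $3\eta/2$. It follows that, for large $K$, every segment of length at least $1/L$ has at most a fraction $2\eta$ in $W$.

*Step 2: the slope puts little mass on $W$.* Let $f$ be the second component of the flow. Let $q$ be the model density and $q_1$ its first factor. Split $[-1,1]$ into $2L$ intervals $I_j$ of length $1/L$, and put

$$G_j=\{y\in[-2,2]:\ |f(y,\cdot)|\le L\text{ on }I_j\}.$$

Let $G_j'$ consist of those $y\in G_j\cap[-1,1]$ such that $|G_j\cap J|\ge|J|/L$ for every interval $J\subset[-2,2]$ containing $y$. A finite family of intervals has a subfamily with the same union and overlap at most two. With inner regularity, this gives $|(G_j\cap[-1,1])\setminus G'_j|\le8/L$.

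For affine $\ell$, let $J_\ell=\{y\in[-2,2]:\ell(y)\in I_j\}$. Suppose $J_\ell$ meets $G_j'$. The graph over $J_\ell$ then either crosses the band or reaches $y=\pm2$, so it has length at least $1/L$. By Step 1,

$$|\{y\in J_\ell:(y,\ell(y))\in W\}|\le2\eta|J_\ell|\le2\eta L|J_\ell\cap G_j|.$$

Now (3.1) gives

$$\int_{(G'_j\times I_j)\cap W}\partial_tf\le2\eta L\int_{G_j\times I_j}\partial_tf\le16\eta L^2.$$

*Step 3: a separating event.* Let

$$\mathcal A=\{|f|>L\}\ \cup\ \bigcup_j\{(y,t)\in(G'_j\times I_j)\cap W:\ q_1(y)\le L\}.$$

Then $q(\mathcal A)\le2\Phi(-L)+2L\cdot L\cdot16\eta L^2\le33/L$.

Consider a point of the support outside $\mathcal A$, with $t\in I_j$. At least one of the following holds:

1. $q_1(y)>L$. These $y$ have measure at most $1/L$.
2. $y\in G_j\setminus G_j'$. These $y\in[-1,1]$ have measure at most $8/L$.
3. The interval $\{t:|f(y,t)|\le L\}$ meets $I_j$ without containing it. For each $y$, this happens for at most two indices $j$.

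Let $Y_j\subset[-1,1]$ be the set of $y$ covered by these cases. Then $\sum_j|Y_j|\le2+16+4=22$. Step 1, applied to vertical segments, gives $p(Y_j\times I_j)\le|Y_j|/L$. Hence

$$\mathrm{TV}(p,q)\ge p(\mathcal A)-q(\mathcal A)\ge1-55/L.$$

Finally, an invertible affine map is an orthogonal map followed by a lower triangular affine map with positive diagonal. The first preserves $p$, and the second can be absorbed into a generalized CNF. ∎

## G Related Work

Huang et al. (2018) prove universality for monotone sigmoid networks whose parameters are produced by a separate conditioning network. De Cao et al. (2019) argue universality for deep block networks, and Wehenkel and Louppe (2019) introduce UNFs. Teshima et al. (2020) and Álvarez-López et al. (2026) obtain universality through composition. Limitations are known for planar and related flows (Kong and Chaudhuri, 2020) and for affine flows (Wehenkel and Louppe, 2020; Koehler et al., 2021). None of these results describes the distributions approximable by one CNF.

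The closest claim is Proposition 1 of Li (2020). Its proof sketch treats a neuron's threshold as an arbitrary function of the earlier coordinates, whereas with one hidden layer the threshold is affine. Lemma C.1, applied to the planar example after (5.1), refutes the proposition: every increasing unit has $\int f_2\,\partial_t\varphi\le0$, while $\int F_2\,\partial_t\varphi>0$.

For networks monotone in *all* inputs, the insufficiency of one hidden layer is known (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022). Those results concern uniform approximation or interpolation. A CNF is monotone in only one input, and total variation permits exceptional sets. These two differences produce the type II regime, which to our knowledge is new.

Several of our tools are classical. Hahn–Banach separation for networks goes back to Cybenko (1989), and Ongie et al. (2020) study shallow networks through the Radon transform. Lemma D.1 is a version of Perron's (1928) construction of Besicovitch sets, close to the digit form in Keich (1999). Davies (1952) and Falconer (1986) show that a set can be covered by lines or hyperplanes without increasing its measure. Theorem 3.3 is a quantitative relative that also prescribes the weighted multiplicity of the cover. Logarithmic maximal bounds originate with Córdoba (1977). We use the form due to Katz (1999), and Di Plinio and Parissis (2022) treat the analogue for hyperplanes. The idea in Appendix E of encoding a cell in one coordinate is familiar from Kolmogorov's superposition theorem; Koehler et al. (2021) use a related encoding for coupling flows.

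## H Useful facts

**Fact H.1** (Hardy–Littlewood). On $\mathbb R^k$, $\|\mathcal Mg\|_2\le C_k\|g\|_2$.

**Fact H.2** (Katz, 1999). For any set $\Sigma$ of $N$ unit vectors in $\mathbb R^2$, let

$$\mathcal M_\Sigma g(y)=\sup_{e\in\Sigma,\ L>0}\frac1{2L}\int_{-L}^L|g(y+se)|\,ds.$$

Then $|\{\mathcal M_\Sigma g>\lambda\}|\le C\log(2N)\,\lambda^{-2}\|g\|_2^2$ for all $\lambda>0$, with $C$ absolute.

**Fact H.3** (Standard approximations). Let $L\ge2$. Each approximation below has error at most $1/L$. Its number of terms and the sum of the absolute values of its outer coefficients are $L^{O_k(1)}$.

(a) An $L$-Lipschitz function $[-L,L]\to[0,L]$ has a uniform approximation by a bump sum.

(b) The indicator of an interval of length at most one has an $L^1(\mathbb R)$ approximation by a bump sum.

(c) An $L$-Lipschitz function $[-L,L]^k\to[-L,L]$ has a uniform approximation by a signed tanh network with one hidden layer.

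*Proof.* For (a), first extend the function to a nonnegative $L$-Lipschitz function supported in $[-L-1,L+1]$. For (a) and (b), convolve with $\frac\lambda2\operatorname{sech}^2(\lambda s)$ and take a Riemann sum, with $\lambda$ and the inverse mesh polynomial in $L$.

For (c), extend periodically by reflection and take a Fejér mean of polynomial degree. This is a sum of polynomially many sinusoidal ridge functions with coefficients $O(L)$. Replace each sinusoid on the relevant interval by a fine staircase of tanh units. ∎
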